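# The Instance-Dependent Regret of Replicable Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is $\rho$-replicable if two runs that share a random seed, but observe independent rewards, pull the same sequence of arms with probability at least $1-\rho$. Without this requirement, regret is governed by $H_1$, the sum of the inverse gaps. Deb and Banerjee (2026) ask which quantity replaces $H_1$ under replicability. We identify it, up to logarithmic factors, for every fixed $\rho\le 1/4$. The new complexity $\Gamma$ measures how sparsely the means are spread between each arm and the best arm. We introduce RepSCAN, which has regret $\widetilde O(\rho^{-2}\Gamma)$ on every instance without knowing the gaps. For every multiset of gaps, each replicable algorithm has regret $\widetilde\Omega(\Gamma)$ over long horizons on some assignment of those gaps to the arms. We also determine the dependence on $\rho$ when the means are known up to relabeling. Finally, we show that evenly spaced gaps force regret $\widetilde\Omega(K\rho^{-2}H_1)$ on $K$ arms for all small $\rho$, which answers a second question of Deb and Banerjee.

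**Key words:** multi-armed bandits; replicability; instance optimality; adaptive experiment; correlated sampling

## 1. Introduction

This paper studies adaptive experiments that must be repeatable. A decision-maker pulls one of $K$ arms in each round and observes a noisy reward. She wants low regret. She also wants a second team, running her procedure with her random seed on fresh data, to make exactly the same decisions. Esfandiari et al. (2023) introduced this requirement for bandits.

The requirement is natural when the allocation itself is open to review. For example:

- *Multi-site trials:* Sites that follow one protocol should discontinue the same treatments at the same stage.
- *Audited product tests:* A reviewer who repeats a test should recover the original sequence of decisions.

The difficulty lies in elimination. To drop poor arms and keep the best one, an algorithm must draw a boundary between them, and two runs may disagree about any arm near that boundary. The cost of dropping an arm therefore depends on where the other means lie. The classical complexity $H_1=\sum_{i\ge2}1/\Delta_i$, a sum over the suboptimality gaps $\Delta_i$, does not record this.

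Deb and Banerjee (2026, Section 5.3) pose three questions:

1. Which instance-dependent complexity replaces $H_1$?
2. Is there a single multiset of gaps on whose relabelings every $\rho$-replicable algorithm incurs regret of order $K\rho^{-2}H_1$, up to logarithmic factors?
3. Can one algorithm attain the better of the explore-then-commit and successive-elimination rates on every instance?

### 1.1. Main Contributions

- *A Complexity Measure and Its Lower Bound:* We define an explicit quantity $\Gamma$. For every multiset of gaps and every $\rho\le1/4$, a $\rho$-replicable algorithm has regret $\widetilde\Omega(\Gamma)$ on some relabeling once the horizon is long enough (Theorem 1). This holds even if the algorithm was designed for that multiset.

- *A Matching Algorithm:* RepSCAN has regret $\widetilde O(\rho^{-2}\Gamma)$ on every instance (Theorem 2). For fixed $\rho$, it is therefore instance optimal up to logarithmic factors. It attains both the explore-then-commit rate and the rate $K\rho^{-2}H_1$, with $K$ improved to the rank of each arm. On some instances it improves on both by a factor of order $K$.

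- *Dependence on $\rho$:* If the means are known up to relabeling, and replicability is required only on those relabelings, we determine the optimal regret for all $\rho\le1/4$ up to logarithmic factors (Theorems 1 and 3). If replicability is required on all instances, evenly spaced gaps force regret $\widetilde\Omega(K\rho^{-2}H_1)$ for all $\rho\le1/200$ (Theorem 4).

For general gaps, when $\rho\to0$ and replicability is required on all instances, our bounds can differ by a factor of up to $\rho^{-2}$ beyond logarithms. Our results concern regret, and we do not claim a polynomial running time.

### 1.2. Related Literature

**Replicable Bandits.** Replicability was defined by Impagliazzo et al. (2022). Esfandiari et al. (2023) obtained regret $\widetilde O(K^2\rho^{-2}H_1)$. Komiyama et al. (2024) separated the cost of replication from the leading $H_1\log T$ term. They also analyzed an explore-then-commit rule with regret $\widetilde O(\rho^{-2}\sum_i\Delta_i/\Delta_2^2)$, where $\Delta_2$ is the smallest positive gap. We treat $\log T$ as a logarithmic factor and do not seek that separation.

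The closest work is Deb and Banerjee (2026). Their algorithm replicates the whole vector of estimates once per phase. Their lower bounds integrate over a cube of gap vectors and use the orthogonality of the reward scores of different arms. We also couple once per phase, and we also use this orthogonality. However, our lower bound holds for a fixed multiset, and our algorithm pays only for the arms near its elimination boundary.

**Replicability in High Dimension.** Hopkins et al. (2024) relate replicable estimation to isoperimetry. Like them and Impagliazzo et al. (2022), we follow the most likely output as the instance moves. Bun et al. (2023) use correlated sampling to obtain replicability. Combining correlated sampling with Hellinger bounds and squared-sine weights goes back to Raz (2011) and Kindler et al. (2008).

**Instance Optimality and Near-Optimal Arms.** Averaging over relabelings is a standard benchmark in best arm identification (Chen and Li 2016). Simchowitz et al. (2017) prove lower bounds for it by exchanging two arms and truncating their samples. We chain many such exchanges. Our outer loop, which halves a resolution and compares arms with a threshold estimated from the leader, is also used to find all $\varepsilon$-best arms (Mason et al. 2020, Li et al. 2025). There the threshold is prescribed, whereas here it must be chosen replicably.

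## 2. Problem Formulation

**Notations.** Logarithms are natural. The letters $c$ and $C$ denote positive universal constants whose values may change. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log K$, $\log T$ and $\log(1/\rho)$. We write $\mathrm{TV}$ for total variation distance.

**Setting.** There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $j$ yields independent, identically distributed rewards with mean $\mu_j\in[0,1]$, independently of the other arms.

**Assumption 1.** Each reward minus its mean is $1$-sub-Gaussian.

Let $N_j$ be the number of pulls of arm $j$, and let $\mu^*=\max_j\mu_j$. The regret is
$$R_T=\sum_j(\mu^*-\mu_j)\,\mathbb E N_j.$$
In regret statements we assume a unique best arm and sort the gaps as
$$0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le1.$$
We call $g=(\Delta_1,\dots,\Delta_K)$ the *profile*.

A *relabeling* of $g$ is an instance in which, for some permutation $\phi$, arm $\phi(k)$ has distribution $\mathcal N(1-\Delta_k,1)$. We write $\overline R_T(g)$ for the regret averaged over a uniform $\phi$. A lower bound on $\overline R_T(g)$ holds for at least one relabeling.

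### 2.1. Replicable Algorithm Framework

An algorithm chooses each arm as a function of a random seed and the earlier rewards.

**Definition 1 ($\rho$-Replicable Algorithm).** An algorithm is *$\rho$-replicable on an instance* if two runs with the same seed and independent rewards pull the same $T$ arms in the same order with probability at least $1-\rho$. It is *$\rho$-replicable* if this holds on every instance.

### 2.2. Rounding and Correlated Sampling

**Smooth Rounding.** For $t\in\mathbb R$, let $\mathrm{Round}(t)$ be a random integer that equals $m$ with probability $\cos^2(\frac\pi2(t-m))$ when $|t-m|<1$. The vector of square roots of these probabilities moves on the unit sphere at speed $\pi/2$. It is therefore $(\pi/2)$-Lipschitz in $t$.

**Correlated Sampling.** On a countable set, a shared seed can produce a sample $\mathrm{CS}(P)\sim P$ from every finitely supported distribution $P$ in such a way that
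$$\mathbb P\big(\mathrm{CS}(P)\ne\mathrm{CS}(P')\big)\le2\,\mathrm{TV}(P,P') \tag{1}$$
(Kleinberg and Tardos 2002, Holenstein 2007).

To see this, give each outcome $z$ an independent unit-rate Poisson process of (height, time) pairs in $[0,1]\times[0,\infty)$. Return the outcome $z$ that owns the earliest point of height at most $P(z)$. The samples agree if the earliest point below $\max(P,P')$ also lies below $\min(P,P')$. This fails with probability $2\mathrm{TV}/(1+\mathrm{TV})$.

## 3. Lower Bound and Problem Complexity

Suppose that an interval of length $w$ between an arm and the best arm contains no means. Then about $w^{-2}$ samples per arm let both runs split the arms at that interval in the same way.

An empty interval is not necessary. The elimination probability can instead rise by $1/L$ across each of $L$ intervals. If each interval holds fewer than $L$ means, then fewer than $L^2$ arms are affected, each with sensitivity $1/(Lw)$. The squared sensitivities sum to at most $w^{-2}$, as for a single empty interval.

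**Definition 2 (Separation Width).** For $i\ge2$ and $\rho\in(0,1]$, let $w_i(\rho)$ be the largest $w$ with the following property. For some integer $L\ge1$, the interval $(0,\Delta_i)$ contains $L$ disjoint open intervals of length $w$, each holding fewer than $\rho^2L$ gaps, counted with multiplicity. Set
$$w_i=w_i(1),\qquad \Gamma=\sum_{i=2}^K\frac{\Delta_i}{w_i^2},\qquad \Gamma_\rho=\sum_{i=2}^K\frac{\Delta_i}{w_i(\rho)^2}.$$

The interval $(0,\Delta_2)$ shows that $w_i(\rho)\ge\Delta_2$, and the maximum is attained by compactness. The width is nondecreasing in both $i$ and $\rho$.

**Proposition 1.** *For every profile and every $\rho\in(0,1]$,*
$$H_1\le\Gamma\le\min\Big\{\sum_{i\ge2}\frac{\Delta_i}{\Delta_2^2},\ 16\sum_{i\ge2}\frac{i-1}{\Delta_i}\Big\},\qquad \Gamma\le\Gamma_\rho\le16\rho^{-2}\Gamma .$$

Table 1 compares these quantities. Section EC.1 proves the proposition and verifies the last column.

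**Table 1.** Orders of the complexity measures as $K$ grows.

| Profile | $H_1$ | $\sum_i\Delta_i/\Delta_2^2$ | $\sum_i(i-1)/\Delta_i$ | $\Gamma$ |
|---|---|---|---|---|
| All positive gaps equal $1$ | $K$ | $K$ | $K^2$ | $K$ |
| $\Delta_2=1/K$, the rest equal $1$ | $K$ | $K^3$ | $K^2$ | $K$ |
| $\Delta_i=(i-1)/K$ | $K\log K$ | $K^3$ | $K^2$ | $K^2$ |

**Theorem 1 (Lower Bound).** *Let $g$ be any profile, let $\rho\le1/4$, and let $T\ge\Gamma_\rho/\Delta_2$. Every algorithm that is $\rho$-replicable on the relabelings of $g$ satisfies*
$$\overline R_T(g)\ge\frac{c\,\Gamma_\rho}{\log^2K\,\log(1/\rho)}\ge\frac{c\,\Gamma}{\log^2K\,\log(1/\rho)}.$$

The proof is in Sections EC.2 and EC.3. It studies the order in which arms exceed a given number of pulls. Replicability forces arms with nearby means to do so at nearly the same rate. We propagate this comparison from the best arm to the arm of rank $i$.

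**Remark 1 (Why a Fixed Multiset Needs a New Argument).** The means of a random relabeling are dependent. An algorithm can measure some arms precisely and infer which means remain among the others. Our proof allows for this by revealing an arm's exact mean as soon as it exceeds the given number of pulls.

## 4. Algorithm and Upper Bound

We now present *RepSCAN* (**Rep**licable **S**parse-**C**ell **A**rm elimi**N**ation). It finds intervals like those of Definition 2 from the data, and its choice of intervals is itself replicable.

### 4.1. Algorithm

RepSCAN works in phases and maintains an active set $\mathcal A$.

**Sampling Rule.** Let $\beta=C_0\rho^{-2}\log^2T$, where $C_0$ is a sufficiently large universal constant. Phase $r$ has resolution $\varepsilon_r=2^{-r}$. Each active arm is pulled $n_r=\lceil\beta/\varepsilon_r^2\rceil$ times, in a fixed order.

**Estimation.** Let $y_j$ be the empirical mean of arm $j$ in this phase, divided by $\varepsilon_r$. For each integer $k$, the soft count
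$$S_k(y)=1+\sum_{j\in\mathcal A}e^{-|y_j-k|}$$
measures how crowded the cell $[k-1,k]$ is.

**Decision Rule.** The algorithm scans downward from just below the leader. Across each cell, it raises an elimination score by roughly the reciprocal of the soft count.

> **Algorithm 1. Subroutine: Scan$(y)$**
> 1. Draw $k_0=\mathrm{Round}\big(\log\sum_{j\in\mathcal A}e^{y_j}\big)$, and set $b=k_0-\lceil\log K\rceil-3$.
> 2. For $k=b,b-1,\dots$, draw $m_k=\mathrm{Round}(\log S_k(y))$ and set $d_k=e^{-m_k}$. Stop as soon as these $d_k$ sum to at least $1$.
> 3. Define $\theta(u)=\min\big\{1,\sum_{k\text{ scanned}}d_k\min\{1,(k-u)_+\}\big\}$.
> 4. For each $j\in\mathcal A$, draw the bit $e_j=\mathrm{Round}(\theta(y_j))$.

Each rounding uses fresh randomness. The scan stops because $S_k\le K+1$. Let $P_y$ be the distribution of the whole transcript $(k_0,(m_k),(e_j))$. It has finite support.

**The Complete RepSCAN Algorithm.** The whole transcript is drawn in one correlated sample.

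> **Algorithm 2. RepSCAN**
> 1. Initialize $\mathcal A=\{1,\dots,K\}$.
> 2. For $r=1,2,\dots$, until $T$ pulls have been made:
>    - Pull each active arm $n_r$ times and compute $y$.
>    - Draw a transcript as $\mathrm{CS}(P_y)$, using a fresh part of the seed.
>    - Remove every arm $j$ with $e_j=1$.

### 4.2. Upper Bound of the RepSCAN Algorithm

**Theorem 2 (Upper Bound).** *For every $\rho\in(0,1]$, RepSCAN is $\rho$-replicable. On every instance with a unique best arm,*
$$R_T\le C\rho^{-2}\,\Gamma\,\log^2K\,\log^2T.$$

The proof is in Section EC.4. Its main step concerns two sources of disagreement: measuring a cell, and classifying the arms in that cell. Each has squared sensitivity $O(1/S_k)$, and the scan stops when these reciprocals sum to a constant.

**Corollary 1 (Instance Optimality).** *Let $\rho\le1/4$ and $T\ge\Gamma_\rho/\Delta_2$. On every instance with profile $g$, the regret of RepSCAN is at most*
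$$C\rho^{-2}\log(1/\rho)\log^4K\log^2T$$
*times the value of $\overline R_T(g)$ for any $\rho$-replicable algorithm, including one designed for $g$.*

## 5. Dependence on the Replicability Parameter

Theorems 1 and 2 place the optimal regret between $\Gamma_\rho$ and $\rho^{-2}\Gamma$, up to logarithmic factors. This section shows that both ends are attained.

### 5.1. Upper Bound with a Known Profile

Theorem 1 uses replicability only on the relabelings of $g$. Under that hypothesis, it is tight for every profile and every $\rho\le1/4$.

**Theorem 3 (Upper Bound, Known Profile).** *For every profile $g$ and every $\rho\in(0,1]$, some algorithm is $\rho$-replicable on the relabelings of $g$ and has regret at most $C\,\Gamma_\rho\log^2(T/\rho)$ on each of them.*

The proof is in Section EC.5.

### 5.2. Lower Bound for Evenly Spaced Gaps

Definition 1 also constrains instances close to the relabelings. This can force the full factor $\rho^{-2}$.

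**Theorem 4 (Lower Bound, Evenly Spaced Gaps).** *Let $\Delta_i=(i-1)/K$, let $\rho\le1/200$, and let $T\ge K^3/\rho^2$. Every $\rho$-replicable algorithm satisfies*
$$\overline R_T(g)\ge\frac{c\,K^2}{\rho^2\log^2K\,\log(1/\rho)}\ge\frac{c'\,K\,H_1}{\rho^2\log^3K\,\log(1/\rho)},$$
*where $c'>0$ is universal.*

The proof is in Section EC.6. The multiset depends only on $K$. Since $\Gamma\le16K^2$ for this profile, Theorem 2 matches the bound up to logarithmic factors.

**Remark 2 (The Two Requirements Differ).** For evenly spaced gaps, $\Gamma_\rho\le K^3$ for all $\rho$. Hence, for very small $\rho$, no algorithm that is replicable on all instances can attain the rate of Theorem 3.

## 6. Conclusion

For fixed $\rho$, the instance-dependent regret of replicable bandits is $\Gamma=\sum_i\Delta_i/w_i^2$, up to logarithmic factors. Replicability replaces the resolution $\Delta_i$ at which an arm can be dropped by the separation width $w_i$. One algorithm attains this rate without knowing the gaps, and evenly spaced gaps exhibit the full cost $K\rho^{-2}H_1$.

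**Future Research Directions.** First, the joint dependence on a general profile and a vanishing $\rho$ remains open when replicability is required on all instances. Second, RepSCAN samples from an exponentially large set of transcripts, and we do not know whether its regret is attainable in polynomial time.

---

# E-Companion

Throughout, let
$$\iota(u)=u\sqrt{\log(e/u)},\qquad \psi(p)=(2p-1)_+,$$
with $\iota(0)=0$. On $[0,1]$, the function $\iota$ is increasing and concave, and $u\le\iota(u)\le1$. Also $\psi(p)\le p$ and $1-\psi(p)\le2(1-p)$. Auxiliary lemmas are proved in Section EC.7.

## EC.1. Proof of Proposition 1

The bounds $\Delta_2\le w_i\le\Delta_i$ give $H_1\le\Gamma\le\sum_i\Delta_i/\Delta_2^2$.

Next, let $L=\lceil\sqrt{i-1}\rceil$ and cut $(0,\Delta_i)$ into $2L$ equal open intervals. Together they hold at most $i-2<L^2$ gaps, so at least $L$ of them hold fewer than $L$ gaps. Thus $w_i\ge\Delta_i/(4\sqrt{i-1})$, which gives the second upper bound on $\Gamma$.

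Monotonicity in $\rho$ gives $\Gamma\le\Gamma_\rho$. For the last inequality, take $L$ intervals that attain $w_i$. Cut each into $2q$ equal pieces, where $q=\lceil1/\rho\rceil$. At least $q$ pieces of each interval hold fewer than $L/q\le\rho^2qL$ gaps. These $qL$ pieces show that $w_i(\rho)\ge w_i/(2q)\ge\rho w_i/4$. ∎

In the first row of Table 1, $w_i=1$. In the second, $w_2=1/K$ and $w_i\ge1-1/K$ for $i\ge3$. In the third, an open subinterval of $(0,\Delta_i)$ of length $w$ holds at least $Kw-1$ gaps. Definition 2 then forces $Kw_i\le L\le\Delta_i/w_i$, so $\Gamma\ge K(K-1)$. Proposition 1 gives the matching upper bound.

## EC.2. A General Lower Bound Model

### EC.2.1. The Opening Game

There are $K$ slots and $K$ arms. A uniform permutation $\phi$ places arm $\phi(k)$ in slot $k$. Slot $k$ has a value $x_k$ with distribution $Q_k$ and distribution function $F_k$.

A player receives a seed $\xi$, private randomness $U$, and a vector $Y$ given by
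$$Y_{\phi(k)}=x_k+\sigma Z_k,\qquad Z\sim\mathcal N(0,I_K).$$
The variables $\phi,x_1,\dots,x_K,\xi,U,Z$ are independent. The player opens all the arms, one at a time. Opening an arm reveals its slot and that slot's value, and later choices may use this information.

Consider two plays with the same $(\xi,\phi,x)$ and independent copies of $(Z,U)$. Let $\rho_x$ be the probability, conditional on $x$, that their opening orders differ.

**Simulating a Bandit Algorithm.** Fix an integer $n\ge0$. Suppose that the $Y_j\sim\mathcal N(\mu_j,v)$ are independent, that $nv\le1$, and that opening arm $j$ reveals $\mu_j$. The player can then simulate a bandit algorithm on unit-variance Gaussian rewards:

- It generates the first $n$ rewards of arm $j$ as $Y_j\mathbf 1$ plus a private $\mathcal N(0,I_n-v\mathbf 1\mathbf 1^\top)$ vector.
- When the algorithm requests pull $n+1$ of an arm, the player opens that arm and generates its remaining rewards privately.
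- After round $T$, it opens the remaining arms in index order.

The opening order is a function of the action sequence. We call this the *simulation with threshold $n$*.

### EC.2.2. Ladders

A *ladder* from slot $1$ to slot $i\ne1$ consists of disjoint nonempty sets of slots
$$C_0=\{1\},\ C_1,\dots,C_M,\ C_{M+1}=\{i\},\qquad M\ge0,$$
called *levels*, together with nonnegative weight functions $\omega_k$. Whenever $k$ and $k'$ lie in consecutive levels, at least one $j\in\{k,k'\}$ must satisfy the inequality of measures
$$|F_k(u)-F_{k'}(u)|\,du\le\omega_j(u)\,Q_j(du). \tag{EC.1}$$
Some slots may belong to no level. Define
$$W(x)^2=\sum_{l=0}^{M+1}\frac1{|C_l|^2}\sum_{k\in C_l}\omega_k(x_k)^2.$$

**Lemma EC.1.** *Suppose that a player and a ladder satisfy*
$$\mathbb E\rho_x\le\frac14,\qquad \sum_{l=1}^Me^{-|C_l|/7}\le\frac1{20},\qquad \mathbb E\big[W(x)\,\iota(\rho_x)\big]\le\frac{\sigma}{9000}.$$
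*Then slot $i$ is opened before slot $1$ with probability at least $1/20$.*

*Proof.*

**Step 1: Follow the most likely order.** Fix $(\xi,\phi,x)$. For a list $o$ of distinct slots, let $\mathcal E(o)$ be the event that the opening order begins with those slots. Let $p(o)$ be its probability over $(Z,U)$, and write $ok$ for $o$ followed by $k$.

The lists with $p(o)>1/2$ form a chain under extension. Let $p_{\max}$ be the largest probability of a complete list. Every list in the chain has $p(o)\ge p_{\max}$. Indeed, if $p_{\max}>1/2$, the chain consists of the prefixes of the most likely order, and otherwise the claim is immediate. Two plays agree with conditional probability at most $p_{\max}$, so
$$\mathbb E[1-p_{\max}\mid x]\le\rho_x. \tag{EC.2}$$

Set $q(o)=\mathbb E\,\psi(p(o))$. Then $q(\emptyset)=1$ and $\sum_{k\notin o}q(ok)\le q(o)$. Hence there is a random list that grows one slot at a time, may be killed at any step, and visits $o$ with probability $q(o)$. By (EC.2), it is killed before completion with probability
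$$1-\mathbb E\,\psi(p_{\max})\le2\,\mathbb E\rho_x\le\tfrac12. \tag{EC.3}$$

**Step 2: Compare two slots.** Define
$$V_j=\sigma^{-1}\max_{o:\,p(o)>1/2}\big|\mathbb E_{Z,U}[Z_j\mathbf 1_{\mathcal E(o)}]\big|.$$
The events in this maximum are nested and have probability at least $p_{\max}$. Lemma EC.5 gives
$$\|V\|_2\le9\sigma^{-1}\iota(1-p_{\max}). \tag{EC.4}$$

Let $k,k'$ lie in consecutive levels, and let $j\in\{k,k'\}$ satisfy (EC.1). Let $o$ contain neither slot, and let $o'$ be $ok$ or $ok'$. The player chooses the last arm of $o'$ before seeing its slot. Therefore $\mathcal E(o')$ depends on $x_j$ only through $Y$, and
$$\partial p(o')/\partial x_j=\sigma^{-1}\,\mathbb E_{Z,U}[Z_j\mathbf 1_{\mathcal E(o')}].$$

Now replace $Q_j$ by the distribution of the other slot in the pair. After this replacement, exchanging $(\phi(k),x_k)$ with $(\phi(k'),x_{k'})$ preserves the joint law. It also preserves the conditional law of $Y$ and everything revealed along $o$. So the modified values of $q(ok)$ and $q(ok')$ are equal.

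For a bounded Lipschitz function $G$, integration by parts gives
$$\Big|\int G\,dQ_k-\int G\,dQ_{k'}\Big|\le\int|G'|\,|F_k-F_{k'}|\,du.$$
Apply this to $\psi(p(o'))$ as a function of $x_j$, and then use (EC.1). We obtain
$$|q(ok)-q(ok')|\le\sum_{o'\in\{ok,\,ok'\}}2\,\mathbb E\big[\omega_j(x_j)\,V_j\,\mathbf 1\{p(o')>1/2\}\big].$$
At most one list in the chain has the form $ok$ or $ok'$ with $k,k'\notin o$. Summing over $o$ therefore gives
$$\sum_{o:\ k,k'\notin o}|q(ok)-q(ok')|\le2\,\mathbb E[\omega_kV_k+\omega_{k'}V_{k'}]. \tag{EC.5}$$

**Step 3: Compare all levels.** Call $o$ *regular* if it contains at most half of each level. A regular list contains neither $1$ nor $i$, and its prefixes are regular. For regular $o$ with $q(o)>0$, define the average opening rate of level $l$ by
$$h_l(o)=\frac1{|C_l\setminus o|}\sum_{k\in C_l\setminus o}\frac{q(ok)}{q(o)}.$$
Summing over these lists, let
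$$D=\sum_{o}q(o)\sum_{l=1}^{M+1}|h_l(o)-h_{l-1}(o)|.$$
The difference $q(o)(h_l(o)-h_{l-1}(o))$ is an average of terms $q(ok')-q(ok)$ over at least $|C_l||C_{l-1}|/4$ pairs. Each level has at most two neighbors. So (EC.5) and the Cauchy–Schwarz inequality give
$$D\le16\sum_l\frac1{|C_l|}\sum_{k\in C_l}\mathbb E[\omega_kV_k]\le16\,\mathbb E\big[W\|V\|_2\big].$$
Apply (EC.4), then Jensen's inequality conditionally on $x$, and then (EC.2). This yields
$$D\le\frac{144}{\sigma}\,\mathbb E[W\iota(\rho_x)]\le\frac1{60}. \tag{EC.6}$$

**Step 4: Stop the process.** Stop the random list when it is killed or becomes irregular. Let $a$ be the probability that it stops by appending slot $i$. Let $\Lambda_l$ be the sum of $h_l(o)$ over the regular lists visited.

Then $\mathbb E\Lambda_{M+1}=a$, and the definition of $D$ gives $\mathbb E\max_l\Lambda_l\le a+D$. In particular, the process stops by appending slot $1$ with probability $\mathbb E\Lambda_0\le a+D$. By Markov's inequality, $\max_l\Lambda_l>1/5$ with probability at most $5(a+D)$.

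For $1\le l\le M$, let $X_l$ count the slots of $C_l$ appended up to the stopping time. From a regular list $o$, this count increases with probability at most $|C_l|h_l(o)$. The exponential supermartingale for Bernoulli increments gives
$$\mathbb E\exp\big(X_l-(e-1)|C_l|\Lambda_l\big)\le1.$$
Since $\frac12-\frac{e-1}5>\frac17$,
$$\mathbb P\big(X_l>|C_l|/2,\ \Lambda_l\le1/5\big)\le e^{-|C_l|/7}.$$

The process stops by being killed, appending $i$, appending $1$, or using more than half of an intermediate level. By (EC.3),
$$1\le\tfrac12+a+(a+D)+5(a+D)+\tfrac1{20}.$$
Together with (EC.6), this gives $a\ge1/20$. Finally, $\psi(p)\le p$, so the actual player opens slot $i$ before slot $1$ with probability at least $\sum_{o\text{ regular}}q(oi)=a$. ∎

## EC.3. Proof of Theorem 1

Let $\phi$ be uniform. If $\mathbb P(N_{\phi(1)}\le T/2)\ge1/40$, then $\overline R_T(g)\ge T\Delta_2/80\ge\Gamma_\rho/80$, and the theorem holds. We therefore assume
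$$\mathbb P(N_{\phi(1)}\le T/2)<1/40. \tag{EC.7}$$
Fix $i\ge2$, and set
$$m=\lceil7\log(20K)\rceil,\qquad \alpha=\log(e/\rho)\ge2,\qquad w=2w_i(\rho).$$

### EC.3.1. Step 1: Build the Levels

Consider the cells $((j-1)w,jw)$ for $1\le j\le J=\lfloor\Delta_i/w\rfloor$. Let $t_j$ be the number of gaps in cell $j$. Since $w>w_i(\rho)$, the $L$-th smallest count is at least $\rho^2L$ for every $L\le J$. Every cell is therefore nonempty, so $J\le K$ and
$$\sum_j1/t_j\le\rho^{-2}\log(eK).$$

Let $M=\lfloor J/m\rfloor$. For $1\le l\le M$, let $C_l$ consist of the ranks whose gaps lie in cells $(l-1)m+1,\dots,lm$. Set $C_0=\{1\}$ and $C_{M+1}=\{i\}$.

Each intermediate level has at least $m$ elements, so $\sum_{l=1}^Me^{-|C_l|/7}\le1/20$. By the arithmetic–harmonic mean inequality, $1/|C_l|$ is at most $m^{-2}$ times the sum of $1/t_j$ over the cells of $C_l$. Hence
$$\sum_{l=1}^{M+1}\frac1{|C_l|}\le1+\frac{\log(eK)}{\rho^2m^2}\le\frac2{\rho^2}. \tag{EC.8}$$
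Since $\Delta_i<(M+1)mw$, gaps in consecutive levels differ by at most $\delta=2mw$.

### EC.3.2. Step 2: Share Part of the Noise

Set
$$\sigma=108000\,\delta\sqrt\alpha,\qquad Q_k=\mathcal N(1-\Delta_k,\sigma^2),\qquad n=\lfloor1/(2\sigma^2)\rfloor.$$
Given $\phi$, the variables $Y_{\phi(k)}$ are independent with laws $\mathcal N(1-\Delta_k,2\sigma^2)$. Opening an arm reveals its slot, and hence its mean. The player can therefore run the simulation with threshold $n$ on the relabeling $\phi$.

Two plays share the part of the noise contained in $x$. This can only increase their agreement. Indeed, for fixed $(\xi,\phi)$, Jensen's inequality gives
$$\mathbb E_x\sum_op(o)^2\ge\sum_o\big(\mathbb E_xp(o)\big)^2,$$
where the sums run over complete lists. The right side is the probability that two independent bandit runs give the same opening order. Thus $\mathbb E\rho_x\le\rho\le1/4$.

### EC.3.3. Step 3: Bound the Weights

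Set $\omega_1=0$. For the other slots in the ladder, set
$$\omega_k(u)=\delta\exp\big(\delta\,|u-(1-\Delta_k)|/\sigma^2\big).$$
Shifting the Gaussian density of $Q_k$ by at most $\delta$ multiplies it by at most the exponential factor above. Integrating over the shift proves (EC.1), with $j$ the slot in the later level.

A standard normal $G$ satisfies $\mathbb Ee^{t|G|}\le2e^{t^2/2}$. Consequently
$$\|\omega_k(x_k)\|_{L^\alpha}\le2^{1/\alpha}\,\delta\,e^{\alpha\delta^2/(2\sigma^2)}\le3\delta.$$
Minkowski's inequality in $L^{\alpha/2}$ and (EC.8) give $\|W\|_{L^\alpha}\le3\sqrt2\,\delta/\rho$.

Next we use Hölder's inequality, the bound $\iota\le1$, and the concavity of $\iota$. Since $\iota(\rho)^{-1/\alpha}\le\rho^{-1/\alpha}\le e$,
$$\mathbb E[W\iota(\rho_x)]\le\|W\|_{L^\alpha}\,\iota(\rho)^{1-1/\alpha}\le\frac{3\sqrt2\,\delta}{\rho}\cdot e\rho\sqrt\alpha\le12\,\delta\sqrt\alpha=\frac\sigma{9000}.$$

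### EC.3.4. Step 4: Count the Pulls

By Lemma EC.1, slot $i$ is opened before slot $1$ with probability at least $1/20$. If this happens and $N_{\phi(1)}>n$, then $N_{\phi(i)}>n$.

We have $\sigma\ge\Delta_2$ and $T\ge\Gamma_\rho/\Delta_2\ge\Delta_2^{-2}$, so $n\le T/2$. By (EC.7),
$$\mathbb EN_{\phi(i)}\ge\frac{n+1}{40}\ge\frac1{80\sigma^2}\ge\frac{c}{\alpha\,m^2\,w_i(\rho)^2}.$$
Multiplying by $\Delta_i$ and summing over $i$ proves the first inequality of the theorem. The second follows from Proposition 1. ∎

## EC.4. Proof of Theorem 2

### EC.4.1. Preliminary: The Clean Event

Fix a phase $r$ and its active set. Let $v_j=\mu_j/\varepsilon_r$ and $v^*=\mu^*/\varepsilon_r$, and define the box
$$\mathcal B=\{y:\ |y_j-v_j|\le1\text{ for all }j\in\mathcal A\}.$$
Conditionally on the past, the coordinates of $y$ are independent. By Assumption 1,
$$\mathbb E(y_j-v_j)^2\le1/\beta,\qquad \mathbb P(y\notin\mathcal B)\le2Ke^{-\beta/2}.$$
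Call the phase *clean* if $y\in\mathcal B$. Since $n_r\ge4^r$, at most $\log T$ phases are completed.

### EC.4.2. Step 1: Correctness and Progress

**Lemma EC.2.** *The active set is never empty. If the best arm is active in a clean phase, it survives that phase. If in addition $w_i\ge(2\log K+18)\varepsilon_r$, then no arm with gap $\Delta_i$ survives.*

*Proof.* The input to the first rounding lies between $\max_jy_j$ and $\max_jy_j+\log K$. Hence
$$\max_jy_j-\log K-5<b<\max_jy_j-2.$$
The function $\theta$ vanishes on $[b,\infty)$, so the empirical leader always survives. In a clean phase, the estimate of the best arm is at least $v^*-1\ge\max_jy_j-2$, so that arm also survives. Moreover, $b>v^*-\log K-6$.

Now let arm $j$ be active with gap $\Delta_i$. Map the $L$ intervals that attain $w_i$ to the scaled mean axis. They lie in $(v_j,v^*)$, have length at least $2\log K+18$, and each hold fewer than $L$ scaled means.

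Each interval contains at least six integers $k$ at distance at least $\log K+6$ from both endpoints. Every such $k$ satisfies $y_j+1\le k<b$ and
$$S_k(y)\le1+(L-1)+Ke^{-(\log K+5)}\le2L.$$
If such a $k$ is scanned, then $d_k\ge1/(2eL)$. There are at least $6L$ such integers, and $6L/(2eL)>1$. So the scan stops at or above the lowest of them. It follows that $\theta(y_j)=1$, and arm $j$ is removed. ∎

### EC.4.3. Step 2: Sensitivity of the Transcript

Let $\Psi(y)$ be the vector of square roots of the probabilities in $P_y$.

**Lemma EC.3.** *There are numbers $\lambda_j$, depending only on $v$, with $\sum_j\lambda_j^2\le C$, such that*
$$\|\Psi(y)-\Psi(y')\|_2\le\lambda_j|y_j-y_j'| \tag{EC.9}$$
*whenever $y,y'\in\mathcal B$ differ only in coordinate $j$.*

*Proof.* On $\mathcal B$, the ratio $S_k(y)/S_k(v)$ lies in $[e^{-1},e]$. Hence every possible $d_k$ satisfies
$$e^{-2}/S_k(v)\le d_k\le e^2/S_k(v). \tag{EC.10}$$

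Let $\mathcal K$ be the set of cells that can be scanned for some $y\in\mathcal B$. There are at most four possible values of $k_0$, and scans with the same start are nested. By (EC.10), the cells of a scan other than the last have $\sum_k1/S_k(v)<e^2$. The last cell adds at most $1$. Therefore
$$\sum_{k\in\mathcal K}1/S_k(v)\le4(e^2+1). \tag{EC.11}$$

Put $s_j=e^{v_j}/\sum_le^{v_l}$ and $\gamma_{jk}=e^{-|v_j-k|}/S_k(v)$. Along any history possible under both $y$ and $y'$, the inputs to the roundings have the following Lipschitz constants in $y_j$ on $\mathcal B$.

- The input for $k_0$ has constant $e^2s_j$.
- The input for $m_k$ has constant $e^2\gamma_{jk}$.
- Among the final bits, only the input for $e_j$ changes, because the history determines $\theta$. On $[v_j-1,v_j+1]$, the absolute slope of $\theta$ is at most the largest scanned $d_k$ with $|k-v_j|\le2$. By (EC.10), this is at most $e^4\max_{k\in\mathcal K}\gamma_{jk}$.

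Lemma EC.6 now gives (EC.9) with
$$\lambda_j^2=\frac{\pi^2}4\Big(e^4s_j^2+(e^4+e^8)\sum_{k\in\mathcal K}\gamma_{jk}^2\Big).$$
We have $\sum_js_j^2\le1$ and $\sum_j\gamma_{jk}^2\le1/S_k(v)$. The bound on $\sum_j\lambda_j^2$ follows from (EC.11). ∎

### EC.4.4. Step 3: Replicability

**Lemma EC.4.** *Suppose that a decision rule satisfies (EC.9) on $\mathcal B$. Two runs that enter a phase with the same active set produce different transcripts with probability at most*
$$2\sqrt{2\sum\nolimits_j\lambda_j^2/\beta}+4Ke^{-\beta/2}.$$

*Proof.* Clip the two independent estimate vectors to $\mathcal B$, and call the results $\tilde y$ and $\tilde y'$. Clipping changes either vector with probability at most $4Ke^{-\beta/2}$.

The Efron–Stein inequality (Efron and Stein 1981) bounds the variance of a function of independent variables by half the sum of the expected squared changes from resampling each variable. Apply it to each coordinate of $\Psi$ and sum. This gives
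$$\mathbb E\|\Psi(\tilde y)-\Psi(\tilde y')\|_2^2\le\sum_j\lambda_j^2\,\mathbb E(\tilde y_j-\tilde y_j')^2\le\frac2\beta\sum_j\lambda_j^2.$$
By the Cauchy–Schwarz inequality, $\mathrm{TV}(P_y,P_{y'})\le\|\Psi(y)-\Psi(y')\|_2$. Now apply (1). ∎

By Lemmas EC.3 and EC.4, two runs of RepSCAN differ with probability at most
$$\log T\,\big(C/\sqrt\beta+4Ke^{-\beta/2}\big).$$
Since $T\ge K\ge2$, this is at most $\rho$ when $C_0$ is large enough. This argument does not require a unique best arm.

### EC.4.5. Step 4: Bound the Regret

For large $C_0$, all completed phases are clean with probability at least $1-1/T$. On this event, Lemma EC.2 shows that an arm with gap $\Delta_i$ is not pulled after the first phase $r$ with $\varepsilon_r\le w_i/(2\log K+18)$. Its number of pulls is then at most
$$\sum_{s\le r}2\beta4^s\le\frac{11\,\beta\,(2\log K+18)^2}{w_i^2}.$$
Hence $R_T\le11\beta(2\log K+18)^2\,\Gamma+1$. Since $\Gamma\ge1$, the theorem follows. ∎

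## EC.5. Proof of Theorem 3

Use the phases of RepSCAN with $\beta=C_0\log^2(T/\rho)$, and replace Scan by the following rule.

In phase $r$, let $i$ be the smallest rank with $w_i(\rho)\ge4\varepsilon_r$. If there is no such rank, keep every arm. Otherwise, map the $L$ intervals that attain $w_i(\rho)$ to the scaled mean axis, where they have length at least $4$. Trim length $1$ from both ends of each. Let $\theta(u)$ be the fraction of the total trimmed length that lies above $u$. Draw the vector of independent bits $e_j=\mathrm{Round}(\theta(y_j))$ in one correlated sample, and remove the arms with $e_j=1$.

The function $\theta$ is $1/(2L)$-Lipschitz. It is constant on $[v_j-1,v_j+1]$ unless $v_j$ lies in one of the untrimmed intervals. On a relabeling of $g$, fewer than $\rho^2L^2$ arms do so. By Lemma EC.6, (EC.9) holds with
$$\sum_j\lambda_j^2\le\rho^2L^2\cdot\frac{\pi^2}{16L^2}\le\rho^2.$$
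Summing Lemma EC.4 over at most $\log T$ phases proves $\rho$-replicability for large $C_0$.

In a clean phase, the best arm has $\theta=0$, and every arm of rank at least $i$ has $\theta=1$. So, when all phases are clean, the arm of rank $k$ is not pulled after the first phase with $4\varepsilon_r\le w_k(\rho)$. As in Section EC.4.5, the regret is at most $C\beta\,\Gamma_\rho+1$. ∎

## EC.6. Proof of Theorem 4

We perturb a few means, apply Lemma EC.1 to the perturbed instances, and transfer the conclusion back to $g$. Write $\bar\mu_k=1-\Delta_k$. Let $m=\lceil7\log(20K)\rceil$, and note that $m\le13K$. Fix a rank $i$ with $\Delta_i\ge1/2$. There are at least $K/3$ such ranks.

### EC.6.1. Step 1: Build the Ladder

Let $M=\lfloor(i-2)/m\rfloor$. Set $C_0=\{1\}$, $C_{M+1}=\{i\}$, and
$$C_l=\{(l-1)m+2,\dots,lm+1\}\qquad(1\le l\le M).$$
For odd $l\le M+1$, let $J_l\subseteq[0,1]$ be the smallest interval containing the means of $C_l$ and of its neighboring levels. Then $0<|J_l|\le3m/K$. For $k\in C_l$ with $l$ odd, set
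$$Q_k=(1-\Delta_k)\,\delta_{\bar\mu_k}+\Delta_k\,\mathrm{Unif}(J_l),\qquad \omega_k(u)=\frac{|J_l|}{\Delta_k}\mathbf 1\{u\ne\bar\mu_k\},$$
where $\delta_u$ is the point mass at $u$. All other slots have $x_k=\bar\mu_k$ and $\omega_k=0$.

For a slot $k$ in an odd level, the measure $\omega_k\,dQ_k$ is Lebesgue measure on $J_l$. Of any two consecutive levels one is odd, so (EC.1) holds. Moreover,
$$\mathbb EW^2\le\sum_{k=2}^K\frac9{K^2\Delta_k}+\frac{18m^2}{K^2}\le\frac{256\,m}K,\qquad \mathbb E(x_k-\bar\mu_k)^2\le\frac{9m^2}{K^2}\Delta_k. \tag{EC.12}$$

Set $\sigma=144000\,\iota(\rho)\sqrt{m/K}$ and $n=\lfloor\sigma^{-2}\rfloor$. Then $n\le K/\rho^2\le T/2$.

Run the simulation with threshold $n$ on the Gaussian instance in which arm $\phi(k)$ has mean $x_k$. The algorithm is replicable on every such instance, so $\rho_x\le\rho$ almost surely. By (EC.12), all hypotheses of Lemma EC.1 hold. Thus slot $i$ is opened before slot $1$ with probability at least $1/20$.

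### EC.6.2. Step 2: Return to the Original Profile

Let $B=(300\,\iota(\rho))^{-2}$. Given $(\phi,x)$, let $\mathcal S$ be the set of action sequences with
$$N_{\phi(1)}>n,\qquad \sum_kN_{\phi(k)}(x_k-\bar\mu_k)^2\le B,\qquad N_{\phi(i)}\le n. \tag{EC.13}$$
On $\mathcal S$, slot $1$ is opened before slot $i$. So the probability of $\mathcal S$ on the perturbed instance, averaged over $(\phi,x)$, is at most $19/20$. By Lemma EC.7, its average probability on the unperturbed relabeling is at most
$$\frac{19}{20}+2\rho+3\,\iota(\rho)\sqrt B\le\frac{97}{100}.$$

### EC.6.3. Step 3: Bound the Regret

On the unperturbed relabeling, one of the three conditions in (EC.13) therefore fails with probability at least $1/100$.

If it is the first condition, then
$$\overline R_T(g)\ge\frac{T-n}{100K}\ge\frac{K^2}{200\rho^2}.$$

If it is the second, note that the unperturbed run is independent of $x$. Markov's inequality and (EC.12) give $B/100\le9m^2\,\overline R_T(g)/K^2$. Hence
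$$\overline R_T(g)\ge\frac{cK^2}{m^2\,\iota(\rho)^2}.$$

In the remaining case, the third condition fails with probability at least $1/100$ for every rank $i$ with $\Delta_i\ge1/2$. Then
$$\overline R_T(g)\ge\frac K3\cdot\frac12\cdot\frac{n+1}{100}\ge\frac{cK^2}{m\,\iota(\rho)^2}.$$

Each case gives the first inequality of the theorem. The second follows from $H_1\le K\log(eK)$. ∎

## EC.7. Auxiliary Results

Part (a) of the first lemma is the standard Gaussian level-one inequality. Part (b) adds a dyadic chaining argument of Rademacher–Menshov type.

**Lemma EC.5.** *Let $Z\sim\mathcal N(0,I_K)$. The events below may depend on additional randomness.*

*(a) If $\mathbb P(E)=u>0$, then $\|\mathbb E[Z\mathbf 1_E]\|_2\le u\sqrt{2\log(1/u)}$.*

*(b) If $E_1\supseteq\dots\supseteq E_s$ all have probability at least $1-u$, then*
$$\Big(\sum_k\max_t\big(\mathbb E[Z_k\mathbf 1_{E_t}]\big)^2\Big)^{1/2}\le9\,\iota(u).$$

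*Proof.* For a unit vector $z$ and $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda\,\mathbb E[\langle z,Z\rangle\mid E]\big)\le e^{\lambda^2/2}/u.$$
Optimizing over $\lambda$ and $z$ proves (a).

For (b), we may assume $u>0$. Since $\mathbb EZ=0$, we may replace each event by its complement. After enlarging the probability space, there is a uniform variable $\Theta$ on $[0,1]$ with $E_t^c=\{\Theta\le\mathbb P(E_t^c)\}$ almost surely for every $t$.

Write $G_k(I)=\mathbb E[Z_k\mathbf 1\{\Theta\in I\}]$. Let $\mathcal D_j$ be the partition of $[0,u]$ into $2^j$ equal intervals. Up to a null set, any initial segment of $[0,u]$ is a disjoint union of at most one interval from each $\mathcal D_j$. Hence
$$\max_t\big|\mathbb E[Z_k\mathbf 1_{E_t}]\big|\le\sum_{j\ge0}\Big(\sum_{I\in\mathcal D_j}G_k(I)^2\Big)^{1/2}.$$
By Minkowski's inequality and (a), the quantity in (b) is at most
$$\sum_{j\ge0}2^{-j/2}u\sqrt{2\log(2^j/u)}\le\sqrt2\,\iota(u)\sum_{j\ge0}2^{-j/2}\sqrt{j+1}.$$
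By the Cauchy–Schwarz inequality, the last sum is at most $(1-2^{-1/2})^{-3/2}<9/\sqrt2$. ∎

**Lemma EC.6.** *Consider a procedure that makes a bounded number of calls to $\mathrm{Round}$. Suppose that the earlier outcomes determine whether it stops and which function of $y$ it rounds next. Suppose that, along every history possible under both $y$ and $y'$, the squared differences of the inputs sum to at most $\eta$. Then the vectors of square roots of the transcript probabilities satisfy $\|\Psi(y)-\Psi(y')\|_2^2\le\pi^2\eta/4$.*

*Proof.* For a common history $h$, let $A(h)=\sum_z\sqrt{P_y(z\mid h)P_{y'}(z\mid h)}$, where $z$ ranges over the continuations of $h$. Let the next rounding have inputs $t,t'$ and outcome probabilities $p_m,p_m'$. Then $A(h)=\sum_m\sqrt{p_mp_m'}\,A(hm)$.

The Lipschitz bound of Section 2.2 gives $1-\sum_m\sqrt{p_mp_m'}\le\pi^2(t-t')^2/8$. Therefore
$$1-A(h)\le\frac{\pi^2}8(t-t')^2+\max_{m:\,p_mp_m'>0}\big(1-A(hm)\big),$$
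where an empty maximum is zero. By induction, $1-A(\emptyset)\le\pi^2\eta/8$. Finally, $\|\Psi(y)-\Psi(y')\|_2^2=2(1-A(\emptyset))$. ∎

The last lemma is a form of the interpolation argument of Impagliazzo et al. (2022).

**Lemma EC.7.** *Consider a $\rho$-replicable algorithm and two unit-variance Gaussian instances with means $\mu,\mu'\in[0,1]^K$. Let $\mathcal S$ be a set of action sequences, each satisfying $\sum_jN_j(\mu_j'-\mu_j)^2\le B$. Then*
$$\mathbb P_\mu(\mathcal S)\le\mathbb P_{\mu'}(\mathcal S)+2\rho+3\,\iota(\rho)\sqrt B.$$

*Proof.* For a fixed seed, let $p_t(a)$ be the probability of the action sequence $a$ under the means $\mu+t(\mu'-\mu)$. Let $p_t^*=\max_ap_t(a)$. Replicability gives $\mathbb E(1-p_t^*)\le\rho$ for every $t\in[0,1]$, where the expectation is over the seed. Define
$$f(t)=\mathbb E\sum_{a\in\mathcal S}\psi(p_t(a)).$$
Then $f(1)\le\mathbb P_{\mu'}(\mathcal S)$, and
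$$\mathbb P_\mu(\mathcal S)-f(0)\le\mathbb E\sum_a\big(p_0(a)-\psi(p_0(a))\big)=1-\mathbb E\,\psi(p_0^*)\le2\rho.$$

For a fixed seed, whether the algorithm plays $a$ depends only on the first $N_j(a)$ rewards of each arm $j$. Hence $p_t'(a)$ is the expectation of the indicator of that event times a centered Gaussian score. The score has variance $\sum_jN_j(a)(\mu_j'-\mu_j)^2$, which is at most $B$ for $a\in\mathcal S$. Applying Lemma EC.5(a) to the complementary event gives
$$|p_t'(a)|\le\sqrt{2B}\,\iota(1-p_t(a)).$$

At most one sequence has $p_t(a)>1/2$. By the concavity of $\iota$,
$$|f(1)-f(0)|\le2\sqrt{2B}\int_0^1\mathbb E\,\iota(1-p_t^*)\,dt\le3\,\iota(\rho)\sqrt B.$$
Combining the three bounds on $f$ proves the lemma. ∎
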